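# Adapting to a Reliable Broadcast Tree from Counts Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a source that repeatedly broadcasts over a leveled network with $n$ nodes and depth $H$, whose links fail adversarially. Awerbuch and Mansour achieve competitive ratio $H$ against the best static tree, with polynomial regret, when the source learns *which* nodes were disconnected. We show that this cannot be extended to a source that learns only *how many*. For every $\varepsilon>0$ and $k$ there are networks of constant depth on which, for $n^k$ steps, any algorithm can be forced to miss $n/4$ nodes per step on average, while a static tree misses at most $n^{-1+\varepsilon}$. The exponent 2 in this gap is exact. For every fixed depth there is an algorithm, not necessarily efficient, with ratio $O(n^2)$ against an oblivious adversary. Its regret is polynomial, of a degree independent of the depth.

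## 1. INTRODUCTION

Consider a server that streams to many receivers over a multicast tree. Individual acknowledgments would flood it, so the routers add them up on the way back, and the server sees only the number of nodes reached. This is exactly the quantity it wants to maximize. One would hope that it suffices for finding a reliable tree.

Awerbuch and Mansour [2] studied this *source broadcast tree* problem under adversarial link failures. They describe the acknowledgment in two ways, which they treat as equivalent. One is the number of disconnected nodes, which we call a *counting ack*. The other is the set of failed links at which the broadcast stopped, which we call a *cut ack*. Their algorithm SBTA uses the cut ack to give each node its own feedback. Its cost is at most $H$ times that of the best static tree, plus a regret that vanishes after polynomially many steps.

We determine how much of this guarantee survives with counting acks. Call the regret *polynomial* if it is a polynomial in the size of the network, of degree independent of $H$, divided by a fixed positive power of the number of steps. Factors depending only on $H$ are allowed. Then the best competitive ratio on networks of bounded depth lies between $n^{2-\varepsilon}$ and $O(n^2)$, whereas with cut acks it is constant. The lower bound is unconditional and allows unlimited computation. Its best static tree reaches every node in almost every step. The upper bound is information theoretic, and we do not optimize its dependence on $H$.

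The difficulty comes from cut nodes. The count weighs the choice at such a node by the number of nodes reached behind it, and the adversary controls this weight. Without cut nodes, we show that ratio $H$ is attainable from counts.

**Related work.** For additive costs, seeing only the total cost is enough for ratio 1 with polynomial regret. This is known for paths [1, 11], spanning trees [6] and general linear problems [3]. The number of disconnected nodes is not additive over links. Carpentier and Valko [5] compare observing the number and the identities of influenced nodes, in a stochastic model where the action is a single node.

The closest lower bound we know is that of Chen, Han and Wang [7], for selecting a subset under a nonlinear reward. Like them, we hide a good action among actions with identical feedback distributions. Their bound concerns regret at ratio 1, while we need a nearly quadratic gap between the costs. Combination locks, and signs conditioned on their product, are standard devices that we also use. Our passage from a stochastic procedure to an online algorithm follows [12, 4, 9].

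**Structure of this paper.** Section 2 gives the model and results. Section 3 examines a greedy solution, and Section 4 supplies a tool from learning theory. The hard network and our algorithm are described in Section 5 and analyzed in Section 6.

## 2. MODEL

### 2.1 The network description

**Network structure.** As in [2, Section 5.1], the network is a directed leveled graph, possibly with parallel links. It has $n$ nodes, $m$ links and levels $0,\dots,H$. Every node is reachable from the source $s$, which forms level 0. A *tree* $W$ selects one incoming link for every node other than $s$.

**Fault model.** An oblivious adversary fixes the sets $F_1,\dots,F_T$ of failed links. We let $\mathrm{cost}(W,F)$ be the number of nodes whose path from $s$ in $W$ contains a link of $F$.

### 2.2 Statement of Problem

A randomized algorithm $A$ knows the network and $T$. At time $t$ it selects a tree $W_t$ and learns only $\mathrm{cost}(W_t,F_t)$. We compare

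$$\mathtt{Bcost}(A)=\frac1T\,E\sum_t \mathrm{cost}(W_t,F_t)\qquad\text{with}\qquad \mathtt{OPT}=\min_W\frac1T\sum_t\mathrm{cost}(W,F_t).$$

With cut acks and maximum in-degree $deg_{in}$, SBTA has cost at most $H\cdot\mathtt{OPT}+\tilde O(nH\sqrt{deg_{in}/T})$ [2].

### 2.3 Our Results

All the statements below are for counting acks.

**THEOREM 2.1.** *For every $\varepsilon>0$ and integer $k\ge1$ there is an $H$ such that, for infinitely many $n$, some network with $n$ nodes, at most $2n$ links and depth $H$ has the following property. For every $T\le n^k$ and every algorithm $A$ there is a failure sequence with*

$$\mathtt{Bcost}(A)\ge n/4\qquad\text{and}\qquad \mathtt{OPT}\le n^{-1+\varepsilon}.$$

Applying this with $\varepsilon/2$, $k\ge(c+1)/\gamma$ and $T=n^k$ gives the following.

**COROLLARY 2.2.** *There are no constants $\varepsilon,c,\gamma>0$ and function $f$ for which an algorithm guarantees, on all networks and failure sequences,*

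$$\mathtt{Bcost}(A)\le f(H)\left(n^{2-\varepsilon}\,\mathtt{OPT}+m^c/T^{\gamma}\right).$$

**THEOREM 2.3.** *There are a function $f$ and an algorithm $A$, not necessarily efficient, such that on all networks and failure sequences*

$$\mathtt{Bcost}(A)\le f(H)\left(n^{2}\,\mathtt{OPT}+mn^9/T^{1/3}\right).$$

A *cut node* is a node other than $s$ that lies on every path from $s$ to some other node.

**THEOREM 2.4.** *On networks without cut nodes there is an algorithm $A$, not necessarily efficient, with $\mathtt{Bcost}(A)\le H\cdot\mathtt{OPT}+O(Hmn^2/T^{1/3})$.*

## 3. A GREEDY SOLUTION

Suppose first that $F$ is drawn from a fixed distribution $\mu$. Write $\mathrm{cost}_\mu(W)$ for the expected cost of $W$, and $\mathrm{opt}_\mu$ for its minimum over trees. A *query procedure* is deterministic. It adaptively asks for values $\mathrm{cost}_\mu(W)$ and outputs a tree, which we count as its last query. The answers have *tolerance* $\tau$ if each is within $\tau$ of the truth. The procedure is not told $\tau$.

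Let $D(v)$ be the set of nodes all of whose paths from $s$ contain $v$, and let $n_v=|D(v)|$. We use two elementary facts about these dominated sets (see, e.g., [10]).

- **(D1)** If $u\in D(v)$ then $D(u)\subseteq D(v)$. If $u\notin D(v)$ and $v\notin D(u)$, the two sets are disjoint.
- **(D2)** All in-neighbors of a node of $D(v)\setminus\{v\}$ lie in $D(v)$. Every node outside $D(v)$, other than $s$, has an in-neighbor outside $D(v)$.

A *branch* $g$ at $y$ selects an incoming link for each node of $D(y)\setminus\{y\}$. Let $w_g\in[1,n_y]$ be the random number of nodes of $D(y)$, including $y$, that $g$ connects to $y$ by live links.

Let $U$ be a partial tree rooted at $s$ and disjoint from $D(y)$. By (D2), we can fix an extension of it that spans exactly the nodes outside $D(y)$. Adding a branch $g$ at $y$ and a link $e$ from $U$ to $y$ gives a tree $W_{e,g}$. Let $c_e$ be the indicator that the resulting path to $y$ is up. Then

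$$\mathrm{cost}_\mu(W_{e,g})-\mathrm{cost}_\mu(W_{e',g})=E[(c_{e'}-c_e)\,w_g].\tag{1}$$

**CLAIM 3.1.** *Without cut nodes, $m+1$ queries of tolerance $\tau$ yield a tree $W$ with $\mathrm{cost}_\mu(W)\le H\,\mathrm{opt}_\mu+2nH\tau$.*

PROOF. Here $w_g=1$. Going level by level, use (1) to give each node a link that maximizes $E[c_e]$ up to $2\tau$. Let $W^*$ be optimal and let $e^*=(u,y)\in W^*$. Then $y$ is disconnected with probability at most that of $u$, plus $\Pr[e^*\in F]+2\tau$. Sum along the path to $y$ in $W^*$. Each of its at most $H$ links fails no more often than the whole path, and summing over $y$ gives the claim. □

With cut nodes this argument breaks. A link can be the better choice in almost every step, with $w_g$ small, and the worse choice in rare steps, with $w_g$ close to $n$. The two effects then cancel in (1). Our lower bound makes them cancel in the entire distribution of the count.

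## 4. RESULTS USING THE LEARNING FRAMEWORK

The cost of a tree is linear in a vector with one coordinate per path from $s$. Linear bandit algorithms [3] therefore give ratio 1 with regret $m^{O(H)}/\sqrt T$. This is why the depth in Theorem 2.1 must grow with $k$.

To avoid the exponent $H$ we use the following reduction. It combines the minimax and information argument of [12, 4, 9] with the idea, familiar from statistical queries [8], of running a procedure against a reference distribution.

**LEMMA 4.1.** *Suppose a query procedure makes at most $Q$ queries. Suppose that for all $\mu$ and $\tau$, answers of tolerance $\tau$ lead to an output of cost at most $R\,\mathrm{opt}_\mu+R'\tau$. Then some online algorithm has*

$$\mathtt{Bcost}(A)\le R\cdot\mathtt{OPT}+\left(n+R'n\sqrt{Qm}\right)T^{-1/3}.$$

PROOF. There are finitely many deterministic algorithms and failure sequences. By the minimax theorem it suffices to prove the bound in expectation, for a sequence drawn from an arbitrary known prior. Let $W^*$ be the best static tree for that sequence. Let $\mu_t$ be the law of $F_t$ given the history, and let $\mu_t^*$ be its law given the history and $W^*$.

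At time $t$, simulate the procedure with exact answers for $\mu_t$. With probability $\gamma=T^{-1/3}$ play a uniformly random one of its queries. Otherwise play its output $\bar W$.

Let $\tau_t$ be the largest value of $|\mathrm{cost}_{\mu_t}-\mathrm{cost}_{\mu_t^*}|$ over these queries. The simulated run is also a run for $\mu_t^*$ with tolerance $\tau_t$, so

$$\mathrm{cost}_{\mu_t^*}(\bar W)\le R\,\mathrm{cost}_{\mu_t^*}(W^*)+R'\tau_t .$$

Acks lie in $[0,n]$. By Pinsker's inequality, the mutual information between $W^*$ and step $t$, given the history, is at least $2\gamma E[\tau_t^2]/(Qn^2)$. There are at most $2^m$ trees, so these terms sum to at most $m$. By Cauchy–Schwarz, the average of $E[\tau_t]$ is at most $n\sqrt{Qm/(\gamma T)}$. Exploration adds at most $\gamma n$ per step. □

Claim 3.1 and Lemma 4.1 prove Theorem 2.4.

## 5. OUR CONSTRUCTIONS

### 5.1 The hard network

Fix integers $h\ge2$ and $d\ge3$, and let $q$ be a large power of two. Here and in Section 6.1, $O(\cdot)$ hides factors depending on $h$ and $d$.

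The network has three ingredients. *Locks* hide the good tree. *Relays* let the adversary stop the algorithm at little cost to the good tree. *Dials* add noise to the count without disturbing the good tree at all.

**Relays and locks.** A *relay* is a leveled network from an entry to an exit. The exit has a single incoming link in the relay, called the *outlet*. All nodes other than the entry and exit are *inner*.

A *lock* has nodes $v_0,\dots,v_h$. Its stage $j$ consists of $q$ parallel copies of a relay from $v_{j-1}$ to $v_j$. Its secret *key* designates one copy in each stage. A tree selects one outlet at each $v_j$, and its *progress* $p$ is the number of initial stages in which it selects the key copy. The tree *opens* the lock if $p=h$. The node $v_h$, together with the nodes we place behind it, is the *payload*.

The relay $R_0$ is a single link. Suppose $R_\ell$ has $S_\ell$ inner nodes, of which $S^\circ_\ell$ are not leaves. Set

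$$a_\ell=qS_\ell^\circ+1,\qquad M_\ell=2h(a_\ell h+S_\ell)+a_\ell q^d .$$

The relay $R_{\ell+1}$ consists of:

- a lock made of copies of $R_\ell$, whose node $v_0$ is the entry;
- $M_\ell$ leaves attached to $v_h$;
- one more copy of $R_\ell$, the *bolt*, from $v_h$ to the exit;
- $8hM_\ell$ *noise leaves* attached to the entry.

The payload of this lock consists of $v_h$, its leaves and the inner nodes of the bolt. By induction, $S^\circ_\ell=O(q^\ell)$ and $S_\ell=O(q^{d+\ell})$.

**Dials.** Let $L=q^{d^2}$ and $\beta=\log_2L$. A *main lock* is made of copies of $R_d$, has $v_0=s$, and has leaves attached to $v_h$. A *pair of weight $x$* consists of a light main lock with $L$ such leaves and a heavy one with $L+x$. A *dial* has $\beta^2$ pairs of each weight $1,2,4,\dots,L$, for a total of $P=\beta^2(\beta+1)$ pairs.

The network consists of $2h$ dials. It has depth $h(h+1)^d+1$ and $n=\Theta(PL)$ nodes. For large $q$ it has $m\le2n$ links.

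The only nodes with a choice of incoming link are the nodes $v_1,\dots,v_h$ of locks. The *key tree* opens every lock. A tree is *ignorant* if it opens no lock, including those inside relays. It is *blind* if it is ignorant and has positive progress in at most $h$ main locks.

**Failure patterns.** A relay is *full* if nothing in it fails, and *thin* if exactly the links into its leaves fail. The word *open* means full for the relays of a main lock, and thin for the relays of any other lock. A relay is *cut* if it is open except that its outlet fails.

A *jam with error $\eta$* is a random failure set in a relay, depending on the keys. Given that the entry is reached, it must satisfy two conditions.

- **(J1)** An ignorant tree never delivers the message through the outlet. The law of the number of inner nodes it reaches depends on neither the tree nor the keys.
- **(J2)** Under the key choices, the path from the entry through the outlet is up with probability at least $1-\eta$.

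We use the following patterns for a lock. Relays not mentioned are open, and all jams are drawn independently.

- SHUT: every non-key relay is cut.
- STOP: in stage 1, the key relay is jammed and the others are cut.
- $E_j$, for $0\le j<h$: the non-key relays of stages $1,\dots,j$ are cut, and the key relay of stage $j+1$ is jammed.

Nothing fails behind $v_h$, with one exception: in $E_j$ the bolt, if there is one, is jammed.

### 5.2 The query algorithm

The weight $w_g$ in (1) does little harm if it is usually large. Before choosing the link into $y$, we therefore grow branches at $y$ that reach many nodes. This requires a good path to $y$, which we do not yet have, so we try a list of paths. The list is long only when a modest weight suffices, which keeps the recursion polynomial.

**CHOOSE.** Given $U$, $y$, a set of candidate links and a set $\mathcal G$ of branches at $y$, query all the trees $W_{e,g}$. Return the candidate $e$ that minimizes the resulting estimate of

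$$\max_{e',\ g\in\mathcal G}E[(c_{e'}-c_e)w_g].$$

**GROW$(\rho,b)$.** Here $\rho$ is a path from $s$ to a node $v$, and $1\le b\le n_v$. The output is a branch at $v$. Links not specified below are arbitrary.

If $b\le2$, return any branch. Otherwise list $D(v)\setminus\{v\}$ by level. Let $Z$ be the union of the sets $D(u)$ over the longest initial segment for which this union has size at most $b$.

1. If $|Z|\ge b/2$, the *targets* are the nodes of $Z$. Use the links chosen by REACH$(\rho)$.
2. Otherwise, since $n_v-1\ge b/2$, the list has a next node $y_0$. It has $n_{y_0}>b/2$, and $D(y_0)$ is disjoint from $Z$ by (D1). The targets are $Z\cup\{y_0\}$. Use the links chosen by REACH$(\rho)$, together with GROW$(\rho_{y_0},b/2)$, where $\rho_{y_0}$ is the path that REACH found to $y_0$.

By (D2) and the ordering, every in-neighbor of a target lies in $Z\cup\{v\}$.

Within this call, let $\lambda_j=2^{2^j-1}$ and $b_j=b/\lambda_j$ for $j\ge0$. The *rank* of $u\in Z$ is the largest $j$ with $n_u\le b_j$. The node $v$ has rank $-1$.

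**REACH$(\rho)$.** This procedure uses the targets and ranks of the enclosing GROW call. Let $x$ be the last node of $\rho$. A node of $Z$ is *usable* if its rank exceeds that of $x$.

Start with $U=\rho$, and process the targets $y$ deeper than $x$ in order of level. The candidates for $y$ are its incoming links from $x$ and from usable nodes already attached by this call. If there are none, skip $y$. Otherwise do the following.

1. Put an arbitrary branch at $y$ in $\mathcal G$. For each usable attached node $x'$ whose subcall (step 3) found a path $\rho'$ to $y$, add GROW$(\rho',\min(b_j,n_y))$ to $\mathcal G$, where $j$ is the rank of $x'$.
2. Attach $y$ to $U$ by the link that CHOOSE returns. Let $\rho_y$ be the path from $s$ to $y$ in $U$.
3. If $y$ is usable, run the subcall REACH$(\rho_y)$, which builds its own partial tree.

The algorithm runs REACH on the trivial path at $s$, with $v=s$, $b=n$ and targets $Z=D(s)\setminus\{s\}$. It outputs the resulting tree.

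## 6. ANALYSIS OF OUR CONSTRUCTIONS

### 6.1 Analysis of the hard network

A *weight* is a Laurent polynomial in $z$ with nonnegative coefficients. Its *mass* is its value at 1, and its *width* is the largest absolute value of an exponent. A weight of mass 1 is the law of a random integer. An expression is *fixed* if it depends on neither the tree nor the keys.

Consider a lock whose relays have $S$ inner nodes and admit a jam. Let $o$ be the number of inner nodes reached in an open relay, and put $a=qo+1$. Let $\Phi=E[z^{X-o}]$, where $X$ is the number of inner nodes an ignorant tree reaches in a jam.

The *score* of the lock is the number of reached nodes in it and its payload, excluding $v_0$, minus $qo$. Assume that when an ignorant tree reaches $v_h$ in a pattern $E_j$, the number of payload nodes reached has a fixed law $\Lambda$. For an ignorant tree of progress $p$, the score then has these generating functions:

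$$\text{SHUT}:\ z^{ap},\qquad \text{STOP}:\ \Phi,\qquad 
E_j:\ \begin{cases}z^{ap}&p<j,\\ z^{a(h-1)}\Phi\Lambda&p=j,\\ z^{aj}\Phi&p>j.\end{cases}\tag{2}$$

In the case $p=j$, the tree's first wrong choice bypasses the jam, and all later stages are open.

A *recipe* is a formal sum of patterns with weights as coefficients. We read it as a finite measure on pairs (pattern, integer *shift*), where the shift is an amount to be added to the count elsewhere. Its mass is the total mass of its coefficients. Its generating function is obtained by substituting (2).

**LEMMA 6.1.** *Suppose $\Lambda$ is supported in $[M,3M]$, where $M\ge2h(ah+S)$. There are a fixed weight $N$ of mass 1, and recipes $A^+,A^-$ in the patterns $E_j$ with fixed coefficients, such that:*

1. *For ignorant trees, $A^\pm$ has generating function $C^\pm\pm(z^{ap}-1)N$, where $C^\pm$ are fixed weights of width $O(M)$.*
2. *$A^\pm$ and $C^\pm$ have mass at most $2ah^2/M$.*
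3. *$N$ and the coefficients of $A^\pm$ have width at most $4hM$.*

PROOF. For $0\le j<h$ and $0\le i<j$, define

$$V_j=\Phi\,\frac{z^{a(h-1)}\Lambda-z^{aj}}{z-1},\qquad U_{ij}=\frac{z^{aj}\Phi-z^{ai}}{z-1}.$$

The exponents of $\Phi$ lie in $[-o,S]$ and $a>o$. Hence these are weights, of width at most $4M$. Their masses satisfy $V_j(1)\ge M$ and $U_{ij}(1)\le ah+S$. By (2), the generating function of $E_j$ is

$$z^{aj}\Phi+(z-1)\Big(\mathbf 1[p=j]\,V_j-\sum_{i<j}\mathbf 1[p=i]\,U_{ij}\Big).$$

Put $N=\prod_j V_j/V_j(1)$, and define recursively

$$K_j=\Big(N E_j+\sum_{i<j}U_{ij}K_i\Big)\Big/V_j .$$

Unrolling the recursion, each coefficient of $K_j$ is a sum of terms obtained from $N$ by deleting $r+1$ distinct factors $V$ and inserting $r$ factors $U$, for some $r\ge0$. So $K_j$ is a recipe, with coefficients of width at most $4(h-1)M$.

By induction, its mass is at most $(1+h(ah+S)\cdot2/M)/M\le2/M$. Also by induction, its generating function is a fixed term plus $\mathbf 1[p=j](z-1)N$, because the terms containing $\mathbf 1[p=i]$ with $i<j$ cancel. Now take

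$$A^+=\sum_j\frac{z^{aj}-1}{z-1}K_j,\qquad A^-=\sum_j\frac{z^{ah}-z^{aj}}{z-1}K_j .$$

Their generating functions have the stated form. The term $C^\pm$ equals the generating function at $p=0$, so it is a weight of width $O(M)$ with the same mass as $A^\pm$. Each multiplier above has mass and width at most $ah\le M$, which gives the remaining bounds. □

**LEMMA 6.2.** *For $\ell\le d$, the relay $R_\ell$ has a jam with error $O(q^{-d\ell})$.*

PROOF. For $R_0$, fail the link. Suppose $R_\ell$ has a jam with error $\eta$. Apply Lemma 6.1 to the outer lock of $R_{\ell+1}$, with $a=a_\ell$ and $M=M_\ell$. Its payload law is fixed, by (J1) for the bolt, and is supported in $[M+1,M+1+S_\ell]$.

The recipe $N\cdot\text{SHUT}+A^-$ has the fixed generating function $N+C^-$. Normalize it, draw a pattern and a shift $r$, and leave exactly $4hM+r$ of the noise leaves connected. The number of inner nodes that an ignorant tree reaches then has a fixed law. The tree is stopped by the lock in SHUT, and at the latest by the bolt in $E_j$. This proves (J1).

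The key path is up in SHUT. The patterns $E_j$ have total probability at most $2ah^2/M\le2h^2q^{-d}$, and each puts two jams on the key path. The new error is therefore at most $4h^2q^{-d}\eta$. □

From now on $a$, $S$ and $\Phi$ refer to main locks. Thus $S=O(q^{2d})$, $a=O(q^{2d+1})$, and jams have error $O(1/L)$.

**LEMMA 6.3.** *For every choice of keys there is a distribution on failure sets such that:*

1. *The cost of every blind tree has the same fixed law, with mean at least $(1/3-o(1))n$.*
2. *The key tree has expected cost $O(P^2q^{4d+1}/L)$.*

PROOF. For large $q$, Lemma 6.1 applies to each main lock $i$ with $M=L$. It gives $N_i$, $A_i^\pm$ and $C_i^\pm$. Write $f_i=z^{ap_i}-1$, where $p_i$ is the progress in lock $i$, and write $C_i=C_i^++C_i^-$. The recipes

$$B_i^\pm=\Phi A_i^\pm+C_i^\mp\cdot\text{STOP}$$

have generating functions $\Phi\,(C_i\pm f_iN_i)$ and mass at most $\nu=4ah^2/L$.

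*Setting the dials.* In each pair, one lock will be *on*, meaning that nothing in it fails. The other will be *off*, meaning that it receives one of the patterns. So exactly $2hP$ locks are off.

The *value* of a dial is the total weight of its pairs whose heavy lock is on. Every integer in $[0,\beta^2L]$ is a possible value, and we fix one setting for each. Up to a fixed additive constant, the number of reached nodes is the sum of the dial values and the scores of the off locks. We compute the generating function of this sum.

Let $\Gamma_0$ be the product of $\Phi^{2P}$ and one factor $N_i$ for each of the $\beta+2$ payload sizes. Choose an integer $\Delta=O(\beta L)$ that bounds both the sum of the widths of these factors and the widths of the coefficients of all $B_i^\pm$. For large $q$ we have $4\Delta\le\beta^2L$. Hence $\Gamma=z^{2\Delta}\Gamma_0$ is a law on dial values.

*Ordinary steps.* Draw the $2h$ dial values independently from $\Gamma$, and give every off lock the pattern SHUT. This measure has mass 1, and its generating function is

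$$E\Big[z^{\text{sum of values}}\prod_{i\text{ off}}(1+f_i)\Big]=\Gamma^{2h}+\sum_{I\ne\emptyset}G_I\prod_{i\in I}f_i .\tag{3}$$

Here $I$ ranges over sets of main locks, and $G_I=E[z^{\text{sum of values}}\,\mathbf 1(I\text{ is off})]$ is fixed. For a blind tree the terms with $|I|>h$ vanish. We cancel each remaining term by adding a measure.

*The correction for $I$, where $1\le|I|\le h$.* Call a dial *free* if it contains no lock of $I$. There are $u\ge h$ free dials. Define an unnormalized measure as follows.

1. Draw the values of the non-free dials from $\Gamma$, restricting to the event that $I$ is off.
2. Draw signs $(s_i)_{i\in I}$ uniformly subject to $\prod_i s_i=-1$. For each $i\in I$, take a pattern and a shift from $B_i^{s_i}$.
3. Draw $r$ from the law $\Gamma^u/(\Phi^{2hP}\prod_{i\in I}N_i)$.
4. Set the free dials so that their values sum to $r$ plus the shifts.
5. Give every off lock outside $I$ the pattern STOP.

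The quotient in step 3 is a law because $u\ge h\ge|I|$, so we only delete factors of $\Gamma^u$. It is supported in $[u\Delta,3u\Delta]$. The shifts total at most $u\Delta$ in absolute value, so step 4 is possible.

Step 1 contributes the factor $G_I/\Gamma^u$ to the generating function, and step 5 contributes $\Phi^{2hP-|I|}$. The product of any nonempty proper subset of the signs has mean zero. So step 2 contributes

$$\Phi^{|I|}\Big(\prod_{i\in I}C_i-\prod_{i\in I}f_iN_i\Big).$$

Multiplying these with the law in step 3 gives a fixed term minus $G_I\prod_{i\in I}f_i$, as required.

*The distribution.* Add the ordinary measure and all the corrections, and normalize. By (3), the resulting generating function is fixed for blind trees. Since exactly $2hP$ locks are off, the corrections have total mass at most

$$\sum_{I\neq\emptyset}\Pr[I\text{ is off}]\,\nu^{|I|}=(1+\nu)^{2hP}-1=O(Pq^{2d+1}/L)=o(1).$$

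In an ordinary step, a blind tree misses at least $L$ of the at most $(3+o(1))L$ nodes of each pair. This proves part 1.

The key tree misses nothing in an ordinary step, because only non-key outlets fail. In a correction step each off lock has one jammed relay. There the key tree loses at most $S$ inner nodes, and with probability $O(1/L)$ it loses another $O(L)$ nodes. Its expected cost in such a step is therefore $O(Pq^{2d})$, which proves part 2. □

PROOF OF THEOREM 2.1. Take $d\ge\max(3,10/\varepsilon)$ and $h=(k+2)(d^2+1)$. For large $q$ we have $q^{d^2}\le n\le q^{d^2+1}$. Draw all keys uniformly and independently. Given the keys, draw $F_1,\dots,F_T$ independently from the distribution of Lemma 6.3.

There are at most $n$ locks, of which $4hP$ are main locks. So a given tree fails to be blind with probability at most

$$nq^{-h}+(4hP/q)^{h+1}\le2nq^{-h}\le 2n^{-k-1}.$$

Consider a reference run of $A$ in which the acks are independent samples from the fixed law of Lemma 6.3. Its trees are independent of the keys, so with probability at least $1-2/n$ they are all blind. For each choice of keys, the real run can be coupled to agree with the reference run until the first tree that is not blind. The acks are the costs, so $E[\mathtt{Bcost}(A)]\ge(1/3-o(1))n$.

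On the other hand, $E[\mathtt{OPT}]\le q^{4d+2}/n\le n^{-1+\varepsilon/2}$. By Markov's inequality, sequences with $\mathtt{OPT}>n^{-1+\varepsilon}$ have probability $o(1)$, so they contribute $o(n)$ to the cost of $A$. One of the other sequences must have $\mathtt{Bcost}(A)\ge n/4$. □

### 6.2 Analysis of the query algorithm

Here $O(\cdot)$ hides factors depending only on $H$. Fix $\mu$, a tolerance $\tau$ and an optimal tree $W^*$, and put $\varphi=\mathrm{opt}_\mu+\tau$. Each link of $W^*$ fails with probability at most $\varphi$. For a path $\rho$ and an event $X$, write $\Pr_\rho[X]$ for the probability that $\rho$ is up and $X$ occurs.

**CLAIM 6.4.** *Suppose all candidate paths to $y$ extend $\rho$, and CHOOSE returns $e$. For every candidate $e^*$, branch $g\in\mathcal G$ and $0<\theta\le n_y$,*

$$\Pr\nolimits_\rho[c_e=0]\le\frac{3n_y}{\theta}\Pr\nolimits_\rho[c_{e^*}=0]+\Pr\nolimits_\rho[w_g<\theta]+\frac{4\tau}{\theta}.$$

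PROOF. Let $\alpha=\Pr_\rho[c_{e^*}=0]$. The objective of CHOOSE is at most $n_y\alpha$ at $e^*$, and it is estimated within $2\tau$. Hence

$$n_y\alpha+4\tau\ \ge\ E[(c_{e^*}-c_e)w_g]\ \ge\ \theta\Pr[c_{e^*}=1,\ c_e=0,\ w_g\ge\theta]-n_y\alpha .$$

If $\rho$ is up and $c_e=0$, then either the event on the right occurs, or $c_{e^*}=0$, or $w_g<\theta$. Adding the three probabilities gives the claim. □

**LEMMA 6.5.**

1. *Consider REACH$(\rho)$, where $\rho$ ends at $x$. Suppose $W^*$ contains a path from $x$ to a target $y\ne x$ whose intermediate nodes are usable and have rank at least $j$. Then $\Pr_\rho[\rho_y\text{ is down}]=O(\max(b_j,n_y)\,\varphi)$.*
2. *If $\rho$ ends at a node $v$ of level $H-r$, then $g=\mathrm{GROW}(\rho,b)$ satisfies $\Pr_\rho[w_g<2^{-r-2}b]=O(n_v\varphi)$.*

PROOF. We use induction on the level of the enclosing node $v$, deepest first. For each level we first prove part 1, by induction on the length of the path in $W^*$. Both inductions have at most $H+1$ steps, so the constants depend only on $H$.

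*Part 1.* All nodes after $x$ on the path get attached, and its last link $e^*$ is a candidate for $y$. If the path is a single link, Claim 6.4 with $\theta=1$ gives the bound $7n_y\varphi$.

Otherwise we may assume that $j$ is the least rank of an intermediate node, so $b_j\ge1$. Every intermediate node $u$ has $n_u\le b_j$. By induction,

$$\Pr\nolimits_\rho[\rho_u\text{ is down}]=O(b_j\varphi).\tag{4}$$

In particular, $\Pr_\rho[c_{e^*}=0]=O(b_j\varphi)$.

Let $x'$ be the last intermediate node of rank $j$. The intermediate nodes after it have larger rank, so they are usable in the subcall REACH$(\rho_{x'})$. By induction, this subcall finds a path $\rho'$ to $y$ with

$$\Pr\nolimits_{\rho_{x'}}[\rho'\text{ is down}]=O(\max(b_j,n_y)\,\varphi).\tag{5}$$

Thus $\mathcal G$ contains $g=\mathrm{GROW}(\rho',\min(b_j,n_y))$. Put $\theta=2^{-H-2}\min(b_j,n_y)$. Since $y$ is deeper than $v$, part 2 gives $\Pr_{\rho'}[w_g<\theta]=O(n_y\varphi)$. Adding this to (5) and to (4) for $u=x'$, we get

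$$\Pr\nolimits_\rho[w_g<\theta]=O(\max(b_j,n_y)\,\varphi).$$

Finally, $n_yb_j/\min(b_j,n_y)=\max(b_j,n_y)$, so Claim 6.4 completes the step.

*Part 2.* If $b\le2$, the event is impossible, since $w_g\ge1$. Otherwise, $W^*$ contains a path from $v$ to each target, with all intermediate nodes in $Z$. By part 1 with $j=0$, each target $y$ has $\Pr_\rho[\rho_y\text{ is down}]=O(n_v\varphi)$.

In case 1 of GROW, $w_g<b/4$ requires missing more than half of $Z$, and Markov's inequality gives the bound. In case 2, $w_g<2^{-r-2}b$ requires that $\rho_{y_0}$ is down, or that the branch at $y_0$ connects fewer than $2^{-r-1}(b/2)$ nodes. The first event was just bounded. The second, with $\rho_{y_0}$ up, is bounded by part 2 at the deeper node $y_0$. □

**LEMMA 6.6.** *The algorithm makes $O(mn^{11})$ queries.*

PROOF. Treat the initial call as a GROW call with parameter $n$, and consider any GROW call with parameter $b$. Nodes of one level have disjoint dominated sets, so $\sum_{u\in Z}n_u\le Hb$. Hence at most $H\lambda_{j+1}$ nodes have rank $j$.

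The subcalls of REACH within this GROW call correspond to sequences of at most $H$ nodes with strictly increasing ranks. The number of such sequences that end in rank $j$ is at most

$$H^H\prod_{i=1}^{j+1}(1+\lambda_i)\le H^H2^{2^{j+2}}=O(\lambda_j^4).$$

Each such sequence leads to at most one new GROW call per target $y$, with parameter $\min(b_j,n_y)$. These parameters sum to at most $(H+1)b$. Their sixth powers therefore sum to at most $(H+1)b^6/\lambda_j^5$.

Since $\sum_j1/\lambda_j<2$, the sixth powers of the parameters of all child GROW calls sum to $O(b^6)$. This includes the possible call with parameter $b/2$. GROW calls nest to depth at most $H$, and all parameters are at least 1. So there are $O(n^6)$ GROW calls in total.

Every rank that occurs has $\lambda_j\le n$, so each GROW call contains $O(n^4)$ REACH calls. Each of these makes at most $mn$ queries of its own, since $|\mathcal G|\le n$. □

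PROOF OF THEOREM 2.3. Apply part 1 of Lemma 6.5 to the initial call, with $j=0$. Every node is disconnected with probability $O(n\varphi)$, so the output has cost $O(n^2)(\mathrm{opt}_\mu+\tau)$. Lemma 4.1, with $R=R'=O(n^2)$ and $Q=O(mn^{11})$, gives the theorem. □
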